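\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spm}{\{-1,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\seg}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ML}{ML}

\begin{document}

\title{Segment Comparison for Rademacher Sums:\\ Lower Bounds, and the Exact Criterion for Small Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In their proof of Tomaszewski's conjecture, Keller and Klein showed that a Rademacher sum with weights at most $M$ is at least as likely to fall in a segment $I$ as in a segment $J$ lying farther from the origin, provided that $|I|\geq |J|+2M$. We study how far the slack $2M$ can be reduced.

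We prove an arithmetic lower bound on the slack, and show that it is exact once $M$ is small enough in terms of the segments. For segments with fixed midpoints and mean length, the optimal slack is asymptotic, as $M\to0$, to $4M$ times the lonely runner constant of three explicit speeds. For arbitrary $M$, no nontrivial comparison has slack below $M/3$, and this value is attained. We also find the best multiplicative constant for comparing segments of equal length at least $2M$.
\end{abstract}

\section{Introduction}

\subsection{Background}

A \emph{Rademacher sum} is a random variable $X=\sum_{i=1}^n a_ix_i$ with weights $a_i\geq 0$ and independent uniform signs $x_i$. In 2020, Keller and Klein~\cite{KK22} settled Tomaszewski's conjecture of 1986~\cite{Guy86}, by showing that such a sum lies within one standard deviation of the origin with probability at least $1/2$. One of their main tools says that Rademacher sums are approximately unimodal. It gives conditions for the inequality
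\begin{equation}\label{eq:compare}
\Pr[X\in\seg CD]\leq \Pr[X\in\seg AB],
\end{equation}
where the angle brackets indicate that an atom at an endpoint is counted with half of its mass.

We call the quadruple $(A,B,C,D)$ \emph{$M$-valid} if~\eqref{eq:compare} holds for every Rademacher sum with weights at most $M$, whatever its variance. The \emph{slack} of the quadruple is
\[
\delta=(B-A)-(D-C).
\]

\begin{theorem}[{\cite[Theorem 3.1]{KK22}}]\label{thm:KK}
If $|A|\leq\min(B,C)$, $C-A\geq 2M$ and $\delta\geq\min(2M,D-B)$, then $(A,B,C,D)$ is $M$-valid.
\end{theorem}

A centered Gaussian needs no slack at all, so $\delta$ measures the cost of discreteness. The case analysis of~\cite{KK22} depends on its precise value, which suggests the following question.

\begin{question}\label{q:main}
Which quadruples are $M$-valid? In particular, how small can the slack be?
\end{question}

Two related inequalities appear in an earlier paper of the same authors~\cite{KK19}.
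\begin{itemize}
\item \emph{Segments of equal length.} If the two segments have the same length, at least $2M$, and the midpoint of $\seg AB$ is the one nearer to the origin, then a version of~\eqref{eq:compare} holds with an extra factor of $5$ \cite[Lemma~3.1]{KK19}. An example given there shows that the factor must be at least~$2$.
\item \emph{Relaxed log-concavity.} If $S$ is a sum of independent random variables, each with range of length at most $m$, then $y\mapsto \Pr[S>y]$ is log-concave up to a shift of $m$ in one of the arguments \cite[Lemma~1.13]{KK19}.
\end{itemize}
We know of no subsequent improvement of Theorem~\ref{thm:KK}.

\subsection{Our results}

We consider quadruples that satisfy
\begin{equation}\label{eq:standing}
-D<A<B<D,\qquad C<D,\qquad \delta\geq 0.
\end{equation}
Thus $\seg CD$ reaches farther from the origin than $\seg AB$ does. This excludes the trivial comparisons, in which $\seg CD$ is a point, or lies inside $\seg AB$ or inside its mirror image. The condition $\delta\geq0$ is necessary for validity, as Gaussians of large variance show. To such a quadruple we attach three \emph{windows},
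\[
W_1=[D-C,\,B-A],\qquad W_2=[D-B,\,C-A],\qquad W_3=[A+D,\,B+C].
\]
They lie in $(0,\infty)$, and each has length $\delta$. We denote their midpoints by $u_1,u_2,u_3$ and their union by $W$. Our main theorem gives a necessary condition for validity for every $M$, and answers Question~\ref{q:main} when $M$ is small.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $(A,B,C,D)$ satisfy~\eqref{eq:standing}, let $M>0$, and consider the condition
\begin{equation}\label{eq:W}
\text{every $h\in(0,2M]$ has an integer multiple in $W$.}
\end{equation}
\begin{enumerate}
\item[(a)] If the quadruple is $M$-valid, then~\eqref{eq:W} holds.
\item[(b)] Conversely, \eqref{eq:W} implies that the quadruple is $M$-valid, provided that
\begin{equation}\label{eq:small}
M\leq c\cdot\frac{u_1u_2u_3}{\max_j u_j^2}.
\end{equation}
\end{enumerate}
\end{theorem}

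The theorem can be read as a formula for the optimal slack. The two segments have midpoints $(u_3\mp u_2)/2$ and lengths $u_1\pm\delta/2$. If we fix $u\in(0,\infty)^3$ and let $\delta$ grow from $0$, then~\eqref{eq:compare} gets weaker, and it becomes trivial at $\delta=2\min_ju_j$. Let $\delta^*(u,M)$ be the infimum of those $\delta\geq0$ that give an $M$-valid quadruple, and put
\[
\Lambda(u,M)=2\max_{0<h\leq 2M}\ \min_j\ \dist(u_j,h\Z),\qquad
\ML(u)=\sup_{\theta\in\R}\ \min_j\ \dist(\theta u_j,\Z).
\]

\begin{corollary}\label{cor:formula}
If~\eqref{eq:small} holds, then $\delta^*(u,M)=\Lambda(u,M)$. For all $u\in(0,\infty)^3$ and $M>0$,
\begin{equation}\label{eq:approx}
0\leq \delta^*(u,M)-\Lambda(u,M)\leq \frac{8M^2}{c\min_ju_j}.
\end{equation}
For fixed $u$, we have $\delta^*(u,M)/M\to4\ML(u)$ as $M\to0$.
\end{corollary}

The number $\ML(u)$ is the maximum loneliness of the speeds $u_1,u_2,u_3$ in the lonely runner problem. By the known three-speed case of that problem~\cite{BW72,Cusick73}, it lies in $[1/4,1/2]$. So the optimal slack is asymptotically between $M$ and $2M$, and it depends on the arithmetic of the endpoints:
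\begin{center}
\begin{tabular}{lll}
segments at $\delta=0$ & $u$ & $\lim_{M\to0}\delta^*/M$\\ \hline
$\seg01$ and $\seg23$ & $(1,2,3)$ & $1$\\
$\seg01$ and $\seg12$ & $(1,1,2)$ & $4/3$\\
$\seg{-1}1$ and $\seg13$ & $(2,2,2)$ & $2$\\
generic & rationally independent & $2$
\end{tabular}
\end{center}

The remaining results do not require~\eqref{eq:small}. When $M$ is comparable to the segments, the slack can be smaller than $M$, and we determine its least possible value.

\begin{theorem}\label{thm:third}
Every $M$-valid quadruple that satisfies~\eqref{eq:standing} has slack $\delta\geq M/3$. Equality is attained: the quadruple $(-3,5,7,13)$ is $6$-valid.
\end{theorem}

The example comes from the following strengthening of Theorem~\ref{thm:KK}.

\begin{theorem}\label{thm:allM}
Let $(A,B,C,D)$ satisfy~\eqref{eq:standing}. If $W$ contains a segment $[t,s]$ with
\begin{equation}\label{eq:ts}
s-t\geq\frac{s}{\lfloor s/(2M)\rfloor+1},
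\end{equation}
then the quadruple is $M$-valid.
\end{theorem}

For $[t,s]=W_2$, Theorem~\ref{thm:KK} asks for $s\geq2M$ and $s-t\geq\min(2M,s/2)$. This agrees with~\eqref{eq:ts} when $2M\leq s<4M$, and is strictly more demanding when $s\geq4M$. We will see that~\eqref{eq:ts} is optimal among conditions that involve only $M$, $C-A$ and $D-B$. When two windows are adjacent, Theorem~\ref{thm:allM} halves the shift in the midpoint case of the log-concavity lemma of~\cite{KK19}.

\begin{corollary}\label{cor:logconcave}
Let $S$ be a finite sum of independent random variables, each taking values in a segment of length $m>0$. Then for all $z,w\in\R$,
\[
\Pr[S>z-w]\cdot\Pr[S>z+w]\leq\Pr[S>z]\cdot\Pr[S>z-m/2].
\]
The shift $m/2$ cannot be reduced.
\end{corollary}

Finally, we find the factor that has to be paid when there is no slack.

\begin{theorem}\label{thm:equal}
Let $X$ be a Rademacher sum with weights at most $M$. If $m\geq M$ and $|p|\leq q$, then
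\[
\Pr\big[X\in(q-m,q+m]\big]\leq\Big(1+\frac1{\lfloor m/M\rfloor}\Big)\Pr\big[X\in(p-m,p+m]\big].
\]
For each $m\geq M$, no smaller factor works for all $X$, $p$ and $q$.
\end{theorem}

The factor $2$, which is optimal for $m<2M$, can also be extracted from the results of~\cite{KK22} by halving the outer segment. All our comparison inequalities extend to sums of independent symmetric random variables bounded by $M$, by conditioning on their absolute values.

\subsection{Our tools}

\paragraph{Shifted progressions.} The lower bounds come from sums with many equal weights and one additional weight. Near the origin, such a sum is nearly uniform on two mirror-image arithmetic progressions.

\paragraph{Elimination in three directions.} The difference between the two sides of~\eqref{eq:compare} is a symmetric function of $u_1,u_2,u_3$. Eliminating a variable, as in~\cite[Lemma~2.1]{KK22}, moves one of these three parameters, and we are free to choose which one. Together with the single coordinate flip of~\cite{KK19}, this lets us remove all weights $a$ with $2a\in W$.

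\paragraph{Gluing variables into blocks.} We represent a Rademacher sum as a mixture of Rademacher sums with larger weights, almost all of which satisfy $2a\in W$. The construction extends the stopping time behind the prefix flip of~\cite{KK19}. It keeps exact control of the new weights even when the original ones are large enough to jump over a window.

\paragraph{An inverse lemma.} A sum of large variance can violate~\eqref{eq:compare} only if its weights are close to a lattice. This is proved by the standard Fourier method of Littlewood--Offord theory (compare~\cite{Halasz77,RV08}). It ensures that gluing leaves only boundedly many unfinished blocks.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} sets up the three parameters and outlines the proof of Theorem~\ref{thm:main}(b). The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:blocks} develops the combinatorial tools and proves Theorem~\ref{thm:allM} and its consequences. Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:formula} are proved in Sections~\ref{sec:smallvar} and~\ref{sec:largevar}, and Theorem~\ref{thm:equal} in Section~\ref{sec:equal}. Section~\ref{sec:open} describes what remains open.

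\section{Preliminaries and Structure of the Proof}\label{sec:prelim}

\subsection{Notation}

\paragraph{Steps and mixtures.} The \emph{steps} of $X=\sum a_ix_i$ are the numbers $h_i=2a_i$. We say that $X$ is a \emph{mixture} of some random variables if its law is a convex combination of their laws. Random variables that are added together are independent. We write $Z$ for a standard Gaussian and $\phi$ for its density. Inequalities between vectors are coordinatewise, and $e_1,e_2,e_3$ is the standard basis of $\R^3$.

\paragraph{The comparison function.} For a symmetric random variable $X$, the function
\[
F_X(y)=\Pr[X<y]+\tfrac12\Pr[X=y]-\tfrac12
\]
is odd and nondecreasing, and $\Pr[X\in\seg AB]=F_X(B)-F_X(A)$. The endpoints are recovered from $u$ and $\delta$ by
\begin{equation}\label{eq:endpoints}
\begin{aligned}
-A&=\frac{u_1+u_2-u_3}2+\frac\delta4, &\qquad B&=\frac{u_1-u_2+u_3}2+\frac\delta4,\\
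C&=\frac{-u_1+u_2+u_3}2+\frac\delta4, & -D&=\frac{-u_1-u_2-u_3}2+\frac\delta4 .
\end{aligned}
\end{equation}
Let $\mathcal E$ be the set of the four vectors $\eps\in\spm^3$ with $\eps_1\eps_2\eps_3=-1$. Given $\delta\geq0$, define
\[
\Psi_X(v)=\sum_{\eps\in\mathcal E}F_X\Big(\frac{\eps\cdot v}2+\frac\delta4\Big),\qquad v\in\R^3 .
\]
By~\eqref{eq:endpoints}, the inequality~\eqref{eq:compare} says that $\Psi_X(u)\geq0$. We write $\Psi^0_X$ for the same function with $\delta$ replaced by $0$.

\subsection{A basic lemma -- elimination and cancellation}

\begin{lemma}\label{lem:basic}
Let $X$ be a symmetric random variable.
\begin{enumerate}
\item[(i)] $\Psi_X(v)$ is symmetric in $v_1,v_2,v_3$, nondecreasing in $\delta$, and linear in the law of $X$.
\item[(ii)] If $x$ is an independent uniform sign, then for each $j\in\{1,2,3\}$,
\[
\Psi_{X+hx/2}(v)=\tfrac12\Psi_X(v+he_j)+\tfrac12\Psi_X(v-he_j).
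\]
\item[(iii)] If $|y+y'|\leq\delta$, then $\Psi_X(y,v_2,v_3)+\Psi_X(y',v_2,v_3)\geq0$.
\item[(iv)] If $X=0$ and $v\in(0,\infty)^3$, then $\Psi_X(v)\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is clear from the definition. Part (ii) follows from the identity $F_{X+hx/2}(y)=\frac12F_X(y+h/2)+\frac12F_X(y-h/2)$.

For (iii), pair the term $\eps$ of the first sum with the term $(\eps_1,-\eps_2,-\eps_3)$ of the second. The two arguments of $F_X$ add up to $(\eps_1(y+y')+\delta)/2\geq0$. Since $F_X$ is odd and nondecreasing, the two values have a nonnegative sum.

For (iv), assume $v_1\leq v_2\leq v_3$. The two terms with $\eps_3=1$ equal $1/2$, and the other two are at least $-1/2$.
\end{proof}

We refer to (ii) as \emph{eliminating the step $h$ in direction $j$}.

\subsection{Hard cases for the proof}

Two examples show what a proof of Theorem~\ref{thm:main}(b) has to overcome.
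\begin{enumerate}
\item For a long sum with equal steps $h$, the Gaussian approximation to $F_X$ has an error of order $h/\sigma$, where $\sigma$ is the standard deviation. The slack contributes only order $\delta/\sigma$, and we are interested in $\delta<h$. Sums close to this one therefore need an exact argument.
\item It is not enough that every step of $X$ has a multiple in $W$. Take the steps $2,2,3$ and the quadruple $(2.3,\,2.7,\,3.4,\,3.6)$. Then $6\in W_3$, but the two sides of~\eqref{eq:compare} are $1/8$ and $0$. The trouble is that different steps reach the window through different multipliers.
\end{enumerate}

\subsection{Structure of the proof}

Normalize so that $2M=1$ and $u_1\leq u_2\leq u_3$. There are three cases.

\paragraph{Case 1: $\sigma=O(u_3)$.} The decay of the Gaussian density between the two segments outweighs the Berry--Esseen error, and no slack is needed (Section~\ref{sec:smallvar}).

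\paragraph{Case 2: $\sigma$ is large and the steps are far from every lattice.} The Gaussian approximation is then much better than the Berry--Esseen bound, and the slack outweighs the error (Section~\ref{ssec:inverse}).

\paragraph{Case 3: $\sigma$ is large and the steps are close to a lattice.} Apart from $O(u_3^2)$ exceptions, the steps reach $W$ through a bounded number of multipliers. We glue them into blocks and remove the finished blocks. What remains has standard deviation $O(u_3)$ and is treated as in Case~1 (Section~\ref{ssec:assembly}).

\section{Lower Bounds from Arithmetic Progressions}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Suppose that some $h\in(0,2M]$ has no multiple in $W$. After scaling we may assume that $h=1$, so that $M\geq1/2$ and $\dist(u_j,\Z)>\delta/2$ for all $j$.

\paragraph{The example.} For $b\in[0,1/2]$, the sum
\[
X_n=bx_0+\tfrac12(x_1+\dots+x_{2n})
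\]
has weights at most $M$. Put $p_n=\binom{2n}{n}4^{-n}$, and define
\[
N(y)=\frac{\lfloor y\rfloor+\lceil y\rceil}2,\qquad N_b(y)=\frac{N(y+b)+N(y-b)}2 .
\]
For each fixed integer $k$ we have $\binom{2n}{n+k}/\binom{2n}n\to1$. Hence $F_{X_n}(y)/p_n\to N_b(y)$, and
\[
\frac{\Psi_{X_n}(u)}{p_n}\longrightarrow\Theta(u,b):=\sum_{\eps\in\mathcal E}N_b\Big(\frac{\eps\cdot u}2+\frac\delta4\Big).
\]
The function $N_b(y)$ is odd and nondecreasing in $y$. Since $N(y+1)=N(y)+1$, it is even and $1$-periodic in $b$. So it suffices to find any real $b$ with $\Theta(u,b)<0$.

\paragraph{Reduction step.} We have $N_b(y\pm\frac12)=N_{b+1/2}(y)\pm\frac12$, and $\eps_j=1$ for exactly two of the vectors in $\mathcal E$. Therefore $\Theta(u+e_j,b)=\Theta(u,b+\frac12)$. We may thus reduce the $u_j$ modulo $1$ and reorder them, so that
\[
\delta/2<u_1\leq u_2\leq u_3<1-\delta/2 .
\]
Let $A,B,C,D$ now be given by~\eqref{eq:endpoints} for this reduced $u$. The last display becomes
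\[
-A\leq B\leq C<D,\qquad B+C<1 .
\]

\paragraph{Choosing the shift.} Take $b$ with $C<b<\min(D,1-B)$. Then $N(B+b)\leq1/2$ and $N(B-b)\leq-1/2$, so
\[
N_b(-A)\leq N_b(B)\leq0 .
\]
Also $N(C+b)\leq N(D+b)$, $N(C-b)\leq-1/2$ and $N(D-b)\geq1/2$, so
\[
N_b(C)-N_b(D)\leq-1/2 .
\]
Adding these gives $\Theta(u,b)\leq-1/2$. \qed

\subsection{The lower bound in Theorem~\ref{thm:third}}

By Theorem~\ref{thm:main}(a), it is enough to prove the following lemma.

\begin{lemma}\label{lem:third}
If~\eqref{eq:standing} and~\eqref{eq:W} hold, then $\delta\geq M/3$.
\end{lemma}

\begin{proof}
As $W\subset(0,\infty)$, every $h\in(M,2M]$ satisfies $kh\in W$ for some integer $k\geq1$. Comparing Lebesgue measures gives
\[
M\leq\sum_{k\geq1}\frac{|W\cap(kM,2kM]|}{k}=\int_W\ \sum_{y/(2M)\leq k<y/M}\frac1k\ dy .
\]
With $k_0=\lceil y/(2M)\rceil$, the inner sum involves only $k\in[k_0,2k_0-1]$, so it is at most $1$. Thus $M\leq|W|\leq3\delta$.
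\end{proof}

\section{Chains and Blocks: Proving Theorem~\ref{thm:allM}}\label{sec:blocks}

\subsection{Auxiliary chains}

A \emph{chain} in $\spm^n$ is a sequence of points, each obtained from the previous one by changing one coordinate from $1$ to $-1$. Its last point is its \emph{bottom}. The next lemma uses the classical symmetric chain decomposition~\cite{BTK51,GK76}. Moving one place down a chain is the single coordinate flip of~\cite{KK19}, and the use of Abel summation is also taken from there.

\begin{lemma}\label{lem:chains}
For any $h\in[0,\infty)^n$, the cube $\spm^n$ can be partitioned into chains so that $h\cdot x^*\leq-h\cdot x$ for every $x$, where $x^*$ is the bottom of the chain containing $x$.
\end{lemma}

\begin{proof}
Assume $h_1\geq\dots\geq h_n\geq h_{n+1}=0$. Let $S_i=x_1+\dots+x_i$, with $S_0=0$, and let $U(x)$ be the set of indices $i\geq1$ with $S_i>\max_{j<i}S_j$. If $U(x)$ is nonempty, let $i$ be its largest element, and let $f(x)$ be obtained by changing $x_i$ from $1$ to $-1$.

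The partial sums of $f(x)$ are at most $S_i-1$ before index $i$, with equality at $i-1$, and are at most $S_i-2$ from index $i$ on. So $U(f(x))=U(x)\setminus\{i\}$, and $i-1$ is the last index at which these partial sums attain their maximum. In particular $f$ is injective, and its maximal orbits partition the cube into chains.

The bottom $x^*$ is obtained from $x$ by flipping all of $U(x)$. The $i$th partial sum of $(x+x^*)/2$ is therefore $S_i-\max_{j\leq i}S_j$, and
\[
h\cdot\frac{x+x^*}2=\sum_{i=1}^n(h_i-h_{i+1})\Big(S_i-\max_{j\leq i}S_j\Big)\leq0. \qedhere
\]
\end{proof}

\subsection{Removing steps that lie in a window}

In the next proof, following the orbits of a negated flip is an idea from the recursive flip of~\cite{KK22}.

\begin{lemma}\label{lem:absorb}
Let $R$ be a symmetric random variable with $\Psi_R(v)\geq0$ for all $v\geq u$. Let $G$ be a Rademacher sum whose steps all lie in $W$. Then $\Psi_{R+G}(u)\geq0$.
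\end{lemma}

\begin{proof}
We first treat one window $W_j$. Let $g_1,\dots,g_n\in W_j$, and let $\psi\colon\R\to\R$ satisfy
\[
\psi(y)\geq0\ \text{ for }y\geq u_j,\qquad \psi(y)+\psi(y')\geq0\ \text{ for }|y+y'|\leq\delta .
\]
Give each $x\in\spm^n$ the value $\psi(u_j-g\cdot x)$. We claim that the values have a nonnegative sum.

Take the chains of Lemma~\ref{lem:chains} for $g$. If $g\cdot x>0$, then $x$ is not a bottom. Let $x'$ be the next point of its chain, obtained by flipping coordinate $i$, and draw an arc from $x$ to $-x'$. Since
\[
(u_j-g\cdot x)+(u_j+g\cdot x')=2(u_j-g_i)\in[-\delta,\delta],
\]
the values at the two ends of each arc have a nonnegative sum. All in-degrees and out-degrees are at most $1$, so the arcs split the cube into cycles and paths, including loops and single points. On a cycle, summing over the arcs counts every value twice. On a path, pair up consecutive points, starting from the first. Only the last point can be left over. It has $g\cdot x\leq0$, so its value is nonnegative. This proves the claim.

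Now write $G=G_1+G_2+G_3$, where the steps of $G_j$ lie in $W_j$. Fix $v_2\geq u_2$ and $v_3\geq u_3$. By Lemma~\ref{lem:basic}(iii), the claim applies to $\psi(y)=\Psi_R(y,v_2,v_3)$, and by Lemma~\ref{lem:basic}(ii) it says that $\Psi_{R+G_1}(u_1,v_2,v_3)\geq0$. Next apply it to $\psi(y)=\Psi_{R+G_1}(u_1,y,v_3)$ and $G_2$, and finally to $\psi(y)=\Psi_{R+G_1+G_2}(u_1,u_2,y)$ and $G_3$.
\end{proof}

\subsection{Gluing steps into blocks}

\begin{lemma}\label{lem:blocks}
Let $0<t\leq s$, and let $X$ be a Rademacher sum.
\begin{enumerate}
\item[(a)] Suppose that all steps of $X$ lie in $[t/k,s/k]$ for some integer $k\geq1$. Then $X$ is a mixture of Rademacher sums whose steps lie in $[0,s-t]\cup[t,s]$, apart from at most one step, which is at most $s$.
\item[(b)] Suppose that all steps of $X$ lie in $[0,s-t]$, apart from at most one step, which is at most $s$. Then $X$ is a mixture of Rademacher sums whose steps lie in $[t,s]$, apart from at most one step, which is less than $t$.
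\end{enumerate}
\end{lemma}

\begin{proof}
We read the signs from left to right and cut them into consecutive blocks, the last of which may be unfinished. The rule for finishing a block will depend only on the signs read in that block, and will be invariant under negating all of them. Negating a block then does not change the partition. Condition on the partition and on the signs of each block up to negation. The conditional law of $X$ is that of a Rademacher sum with one step $|\sum_{i\in P}h_ix_i|$ for each block $P$. It remains to give the two rules.

\medskip\noindent (a) Arrange the steps in nonincreasing order, and finish a block as soon as the \emph{unweighted} sum of its signs is $0$ or $\pm k$. Consider one block. Renumber its steps as $h_1\geq\dots\geq h_\ell$, and assume that its first sign is $1$. The partial sums $S_1,\dots,S_\ell$ of its signs lie in $[0,k]$, so
\[
\sum_{i=1}^\ell h_ix_i=S_\ell h_\ell+\sum_{i<\ell}S_i(h_i-h_{i+1})\in\big[S_\ell h_\ell,\ S_\ell h_\ell+k(h_1-h_\ell)\big].
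\]
If $S_\ell=k$, this segment is $[kh_\ell,kh_1]\subseteq[t,s]$. If $S_\ell=0$, it lies in $[0,s-t]$. For an unfinished block, it lies in $[0,kh_1]\subseteq[0,s]$.

\medskip\noindent (b) Put the exceptional step first, and finish a block as soon as $|\sum_{i\in P}h_ix_i|\geq t$. A finished block either consists of the exceptional step alone, or ends with a step of size at most $s-t$. In both cases $|\sum_{i\in P}h_ix_i|\leq s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:allM}}

Let $k=\lfloor s/(2M)\rfloor$. Since $t>0$, the assumption~\eqref{eq:ts} forces $k\geq1$. Every $h\in(s-t,2M]$ satisfies
\begin{equation}\label{eq:oneclass}
t\leq\frac{ks}{k+1}\leq k(s-t)<kh\leq s .
\end{equation}
Let $X$ have weights at most $M$. By~\eqref{eq:oneclass}, Lemma~\ref{lem:blocks}(a) applies to the steps of $X$ that exceed $s-t$. After applying it, apply Lemma~\ref{lem:blocks}(b) to the exceptional step together with all steps, old and new, of size at most $s-t$. This represents $X$ as a mixture of sums $R+G$, where the steps of $G$ lie in $[t,s]\subseteq W$ and $R$ has a single step $r\in[0,t)$.

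Assume that $u_3$ is the largest midpoint. If $r\geq u_3$, then $r\in W_3$, and we move this step into $G$. So we may assume $r<u_3$. Eliminating $r$ in direction $3$ and using Lemma~\ref{lem:basic}(iv) shows that $\Psi_R(v)\geq0$ for all $v\geq u$. Lemma~\ref{lem:absorb} gives $\Psi_{R+G}(u)\geq0$, and averaging gives $\Psi_X(u)\geq0$. \qed

\paragraph{Why is~\eqref{eq:ts} optimal?} For $0<t\leq s$, the condition~\eqref{eq:ts} holds if and only if every $h\in(0,2M]$ has a multiple in $[t,s]$. One direction follows from~\eqref{eq:oneclass}. For the other, if~\eqref{eq:ts} fails, then any $h$ slightly above $s/(k+1)$ satisfies $s-t<h<2M$, $kh<t$ and $(k+1)h>s$.

Given such an $h$, take $W_2=[t,s]$, and let $u_1,u_3$ be any positive odd multiples of $h/2$. No window contains a multiple of $h$, so by Theorem~\ref{thm:main}(a) the quadruple is not $M$-valid. The same equivalence shows that whenever $W$ is a single segment, \eqref{eq:W} characterizes validity for every $M$.

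\subsection{Applications}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
The lower bound was proved in Section~\ref{sec:lower}. The quadruple $(-3,5,7,13)$ has slack $2$ and windows $[6,8]$, $[8,10]$, $[10,12]$. The segment $[6,12]$ satisfies~\eqref{eq:ts} with $M=6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logconcave}]
Put $M=m/2$, and assume $w\geq0$. We first show that every Rademacher sum $X$ with weights at most $M$ satisfies
\begin{equation}\label{eq:concave}
F_X(y-w)+F_X(y+w)\leq F_X(y)+F_X(y+M)\qquad\text{for all }y>0 .
\end{equation}
For $w\leq M$ this follows from monotonicity. For $w>M$, the quadruple $(y-w,\,y,\,y+M,\,y+w)$ satisfies~\eqref{eq:standing}, and $W_1\cup W_2=[w-M,w+M]$ has length $2M$. So Theorem~\ref{thm:allM} gives~\eqref{eq:concave}. Using the oddness of $F_X$ and taking left limits in $y$, we obtain
\begin{equation}\label{eq:concave2}
\Pr[w-y<X<w+y]\leq\Pr[-y<X<y+M].
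\end{equation}
For $y\leq0$ this holds trivially.

Let $S=\sum\xi_i$, and let $S'=\sum\xi_i'$ be an independent copy. Condition on the unordered pairs $\{\xi_i,\xi_i'\}$. Then $y=(S+S')/2-z$ is fixed, and $X=(S-S')/2$ is a Rademacher sum with weights at most $M$. The events $\{S>z+w,\ S'>z-w\}$ and $\{S>z,\ S'>z-M\}$ are the two events in~\eqref{eq:concave2}. Averaging proves the inequality.

For sharpness, let $S$ be uniform on $\{0,m\}$, let $w=m/2$, and let $z$ be slightly below $m/2$. The left hand side is $1/2$. With any fixed smaller shift, the right hand side is at most $1/4$ once $z$ is close enough to $m/2$.
\end{proof}

\section{Theorem~\ref{thm:main}(b) for Small Variance, via Gaussian Decay}\label{sec:smallvar}

Let $Y$ be a Rademacher sum with steps at most $1$ and standard deviation $\sigma>0$. By the Berry--Esseen theorem with the constant of~\cite{Shevtsova10}, we have $\sup_y|F_Y(y)-F_{\sigma Z}(y)|\leq0.56\sum a_i^3/\sigma^3\leq1/(2\sigma)$. Consequently, for every independent symmetric $V$ and every $v\in\R^3$,
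\begin{equation}\label{eq:BE}
\Psi_{Y+V}(v)\geq\Psi^0_{\sigma Z+V}(v)-\frac2\sigma .
\end{equation}
We use two formulas for the Gaussian term. Subtracting the densities on the two segments shows that for $0<v_1\leq v_2\leq v_3$,
\begin{equation}\label{eq:gauss1}
\Psi^0_{\sigma Z}(v)=\int_{-v_1/2}^{v_1/2}\frac1\sigma\,\phi\Big(\frac{2y+v_3-v_2}{2\sigma}\Big)\Big(1-e^{-v_2(2y+v_3)/(2\sigma^2)}\Big)\,dy,
\end{equation}
and the integrand is nonnegative. Next, by oddness, $-2\Psi_X^0(v)=\sum_{\eps\in\spm^3}\eps_1\eps_2\eps_3F_X(\eps\cdot v/2)$, which is a third difference of $F_X$. So if $X$ has a smooth even density $\rho$ and $v\in(0,\infty)^3$, then
\begin{equation}\label{eq:gauss2}
\Psi_X^0(v)=-\frac12\iiint_{|y_j|\leq v_j/2}\rho''(y_1+y_2+y_3)\,dy .
\end{equation}

\begin{proposition}\label{prop:decay}
Let $K_0=12/\phi(5)$. Let $Y$ be a Rademacher sum with steps at most $1$ and standard deviation $\sigma$, and let $u_1\leq u_2\leq u_3$ satisfy
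\begin{equation}\label{eq:decay}
u_1\geq K_0,\qquad u_1u_2\geq K_0\sigma,\qquad u_1u_2u_3\geq K_0\sigma^2 .
\end{equation}
Then the following hold for every $\delta\geq0$.
\begin{enumerate}
\item[(a)] $\Psi_Y(u)\geq0$.
\item[(b)] If $V$ is a Rademacher sum whose steps add up to $r$, and $u_3+r\leq\sigma/4$, then $\Psi_{Y+V}(v)\geq0$ for all $v\geq u$.
\end{enumerate}
\end{proposition}

\begin{proof}
We prove (a), for all $u$ at once, by induction on the number of nonzero steps. If there are none, Lemma~\ref{lem:basic}(iv) applies.

\paragraph{Elimination step.} Suppose that $u_3\geq\max(u_2,\sigma)+1$, and eliminate one step in direction $3$. The third coordinate remains at least $\max(u_2,\sigma)$, and the standard deviation decreases. The first two inequalities of~\eqref{eq:decay} persist, and the third follows from the second. So the induction hypothesis applies. From now on we assume $u_3<\max(u_2,\sigma)+1$.

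\paragraph{The case $\sigma\leq u_1/8$.} Here $u_3<u_2+1$. Three of the four arguments of $F_Y$ in $\Psi_Y(u)$ are at least
\[
\frac{u_1+u_2-u_3}2\geq\frac{u_1-1}2\geq\frac{u_1}4\geq2\sigma .
\]
By symmetry and Chebyshev's inequality, $F_Y(2\sigma)\geq3/8$. Thus $\Psi_Y(u)\geq9/8-1/2>0$.

\paragraph{The case $\sigma>u_1/8$.} Here $\sigma\geq1$, so $u_3-u_2\leq2\sigma$. Restrict the integral~\eqref{eq:gauss1} to $0\leq y\leq u_1/2$, where the argument of $\phi$ lies in $[0,5]$. Since $1-e^{-x/2}\geq\frac13\min(1,x)$ for $x\geq0$,
\[
\Psi^0_{\sigma Z}(u)\geq\frac{\phi(5)}{6\sigma}\min\Big(u_1,\frac{u_1u_2u_3}{\sigma^2}\Big)\geq\frac{\phi(5)K_0}{6\sigma}=\frac2\sigma .
\]
By~\eqref{eq:BE}, this completes the proof of (a).

\paragraph{Proving (b).} The increasing rearrangement of any $v\geq u$ also satisfies~\eqref{eq:decay}, so (a) gives $\Psi_Y(v)\geq0$ for all $v\geq u$. If some $v_j\geq u_3+r$, eliminate all steps of $V$ in direction $j$. Every resulting point is still at least $u$, and we are done.

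Otherwise, all $v_j\leq\sigma/4$. Also $|V|\leq r/2\leq\sigma/8$, so $|y_1+y_2+y_3-V|\leq\sigma/2$ throughout the domain of~\eqref{eq:gauss2}. As $\phi''\leq-1/4$ on $[-1/2,1/2]$, the density $\rho$ of $\sigma Z+V$ satisfies $\rho''(y_1+y_2+y_3)\leq-1/(4\sigma^3)$ there. Hence
\[
\Psi^0_{\sigma Z+V}(v)\geq\frac{v_1v_2v_3}{8\sigma^3}\geq\frac{K_0}{8\sigma}\geq\frac2\sigma,
\]
and~\eqref{eq:BE} applies again.
\end{proof}

\section{Theorem~\ref{thm:main}(b) for Large Variance}\label{sec:largevar}

\subsection{An inverse lemma}\label{ssec:inverse}

\begin{lemma}\label{lem:inverse}
There is an absolute constant $K_1\geq1$ with the following property. Let $0<u_1\leq u_2\leq u_3$ and $1/6\leq\delta\leq1$. Let $X$ be a Rademacher sum with steps $h_i\leq1$ and standard deviation $\sigma\geq\max(u_3,K_1)$. If $\Psi_X(u)<0$, then there is a real $g\geq1/K_1$ with
\[
\sum_i\dist(h_i,g\Z)^2\leq K_1 .
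\]
\end{lemma}

\begin{proof}
Put $\eta=\phi(2)/72$ and $\Omega=4/\eta$, and require $K_1\geq3/\eta$. For $\eps\in\mathcal E$ we have $|\eps\cdot u|/2+\delta/4\leq2\sigma$. Hence, by~\eqref{eq:gauss1},
\[
\Psi_{\sigma Z}(u)\geq\Psi^0_{\sigma Z}(u)+\frac{\delta\,\phi(2)}\sigma\geq\frac{12\eta}\sigma .
\]
The assumption $\Psi_X(u)<0$ therefore implies $\sup_y|F_X(y)-F_{\sigma Z}(y)|\geq3\eta/\sigma$.

\paragraph{Smoothing step.} Let $\chi(\omega)=\prod_i\cos(a_i\omega)$ be the characteristic function of $X$. Esseen's smoothing inequality~\cite[Section~XVI.3]{Feller71} states that
\[
\sup_y|F_X(y)-F_{\sigma Z}(y)|\leq\frac2\pi\int_0^\Omega\frac{|\chi(\omega)-e^{-\sigma^2\omega^2/2}|}{\omega}\,d\omega+\frac{24}{\pi\sqrt{2\pi}\,\sigma\Omega}.
\]
The last term is at most $\eta/\sigma$. Since $e^{-y^2/2-y^4}\leq\cos y\leq e^{-y^2/2}$ for $|y|\leq1/2$, the numerator is at most $\sigma^2\omega^4e^{-\sigma^2\omega^2/2}$ on $[0,1]$. This range contributes at most $2/\sigma^2$. The Gaussian term on $[1,\Omega]$ contributes at most $1/\sigma^2$. As $3/\sigma^2\leq\eta/\sigma$, we conclude that
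\begin{equation}\label{eq:large}
\int_1^\Omega|\chi(\omega)|\,d\omega\geq\frac\eta\sigma .
\end{equation}

\paragraph{Finding a large value of $\chi$.} Discard any zero weights. By the inequality $\cos^2y\leq e^{-\sin^2y}$ and convexity,
\begin{equation}\label{eq:jensen}
|\chi(\omega)|^{1/2}\leq\exp\Big(-\frac14\sum_i\sin^2(a_i\omega)\Big)\leq\sum_i\frac{a_i^2}{\sigma^2}\exp\Big(-\frac{\sigma^2\sin^2(a_i\omega)}{4a_i^2}\Big).
\end{equation}
The $i$th exponential on the right has period $\pi/a_i\geq2\pi$, so $[0,\Omega]$ is covered by at most $\Omega$ periods. On the period centered at $0$ it is at most $e^{-\sigma^2\omega^2/\pi^2}$, whose integral is $\pi^{3/2}/\sigma\leq6/\sigma$. Thus $\int_0^\Omega|\chi|^{1/2}\leq6\Omega/\sigma$.

Comparing with~\eqref{eq:large}, we find $\omega\in[1,\Omega]$ with $|\chi(\omega)|^{1/2}\geq\eta/(6\Omega)$. Let $g=2\pi/\omega\in[2\pi/\Omega,2\pi]$. Then
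\[
|\sin(a_i\omega)|=|\sin(\pi h_i/g)|\geq\frac2g\dist(h_i,g\Z)\geq\frac1\pi\dist(h_i,g\Z).
\]
The first inequality of~\eqref{eq:jensen} now gives $\sum_i\dist(h_i,g\Z)^2\leq4\pi^2\log(6\Omega/\eta)$. The lemma follows for $K_1$ large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{ssec:assembly}

Define the absolute constants
\[
T=222(2K_1+1),\qquad L=4(2T+3),\qquad K=4L^2K_0,\qquad c=\frac1{2K}.
\]
Scale so that $2M=1$, and use Lemma~\ref{lem:basic}(i) to relabel the windows so that $u_1\leq u_2\leq u_3$. Then~\eqref{eq:small} reads $u_1u_2\geq Ku_3$. In particular $u_1\geq K$, and
\begin{equation}\label{eq:range}
\text{\eqref{eq:decay} holds for every $\sigma\leq2Lu_3$.}
\end{equation}
By Lemma~\ref{lem:third}, $\delta\geq1/6$. We may assume $\delta\leq1$, since lowering $\delta$ to $1$ preserves~\eqref{eq:W} and does not increase $\Psi$.

Suppose that some Rademacher sum $X$ with steps at most $1$ has $\Psi_X(u)<0$. By~\eqref{eq:range} and Proposition~\ref{prop:decay}(a), its standard deviation exceeds $2Lu_3\geq\max(u_3,K_1)$. Let $g$ be given by Lemma~\ref{lem:inverse}. Call a step an \emph{outlier} if its distance from $g\Z$ exceeds $1/u_3$. There are at most $K_1u_3^2$ outliers.

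\paragraph{Counting classes.} A \emph{class} is a segment $\{h: kh\in W_j\}$, with $j\in\{1,2,3\}$ and $k$ a positive integer. By~\eqref{eq:W}, the classes cover $(0,1]$. We claim that the steps which exceed $\delta$ and are not outliers lie in at most $T$ classes.

Each such step is within $1/u_3$ of a multiple of $g$ in $[0,2]$, and there are at most $2K_1+1$ such multiples. If $h,h'\geq1/6$ are within $1/u_3$ of the same multiple, then
\[
\Big|\frac{u_j}h-\frac{u_j}{h'}\Big|\leq36u_3|h-h'|\leq72 .
\]
Moreover, $kh\in W_j$ and $h>\delta$ imply $|k-u_j/h|\leq1/2$. So each multiple of $g$ accounts for at most $74$ values of $k$ for each $j$. This proves the claim.

\paragraph{Setting variables aside.} The outliers have total variance at most $K_1u_3^2\leq L^2u_3^2$. Starting from them, add further terms of $X$, one at a time, until the standard deviation reaches $Lu_3$. We obtain a sub-sum $Y$ that contains all outliers and has standard deviation $\sigma_Y\in[Lu_3,2Lu_3]$.

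\paragraph{Gluing step.} Assign each step of $X-Y$ that exceeds $\delta$ to one of the above classes containing it. Apply Lemma~\ref{lem:blocks}(a) to each class, with $[t,s]$ equal to the window of that class. Then apply Lemma~\ref{lem:blocks}(b), with $[t,s]=W_3$, to all steps outside $Y$, old and new, that are at most $\delta$. This represents $X$ as a mixture of sums
\[
Y+V+G,
\]
where the steps of $G$ lie in $W$, and $V$ has at most $T+1$ steps, each at most $u_3+\delta/2\leq2u_3$.

\paragraph{Conclusion.} The sum $r$ of the steps of $V$ satisfies $u_3+r\leq(2T+3)u_3\leq\sigma_Y/4$. By~\eqref{eq:range} and Proposition~\ref{prop:decay}(b), we have $\Psi_{Y+V}(v)\geq0$ for all $v\geq u$. Lemma~\ref{lem:absorb} gives $\Psi_{Y+V+G}(u)\geq0$. Averaging over the mixture yields $\Psi_X(u)\geq0$, a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:formula}}

Assume $u_1\leq u_2\leq u_3$. Note that $\Lambda\leq\min(2M,2u_1)$, that~\eqref{eq:standing} means $0\leq\delta<2u_1$, and that~\eqref{eq:W} means $\delta\geq\Lambda$. So Theorem~\ref{thm:main} gives $\delta^*\geq\Lambda$ always, with equality under~\eqref{eq:small}.

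\paragraph{The upper bound in~\eqref{eq:approx}.} Theorem~\ref{thm:allM} and the trivial bound $\delta^*\leq 2u_1$ give $\delta^*\leq2M$. This suffices when $M>cu_1/2$. It remains to treat the range $cu_1u_2/u_3<M\leq cu_1/2$.

Let $\Lambda'$ be defined like $\Lambda$, but with the minimum over $j\in\{1,2\}$ only, and take $\delta=\Lambda'$. We claim that $\Psi_X(u_1,u_2,y)\geq0$ for all $y\geq u_2$ and all $X$ with weights at most $M$. For $y\leq2u_2$ this is Theorem~\ref{thm:main}(b). For $y>2u_2$, eliminate one step in direction $3$, which keeps $y\geq u_2$, and use induction on the number of steps. The base case is Lemma~\ref{lem:basic}(iv). Hence $\delta^*\leq\Lambda'$.

Let $h$ attain the maximum in $\Lambda'$. Choose $\kappa\in[0,h/u_3]$ so that $h'=h/(1+\kappa)$ satisfies $u_3/h'\in\Z+\frac12$. Then $\dist(u_3,h'\Z)=h'/2$ is as large as possible. For $j=1,2$,
\[
\dist(u_j,h'\Z)=\frac{\dist((1+\kappa)u_j,h\Z)}{1+\kappa}\geq\dist(u_j,h\Z)-\kappa(M+u_j)\geq\frac{\Lambda'}2-2\kappa u_2 .
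\]
Therefore $\Lambda'-\Lambda\leq4\kappa u_2\leq8Mu_2/u_3\leq8M^2/(cu_1)$.

\paragraph{The limit.} Let $f(\theta)=\min_j\dist(\theta u_j,\Z)$. Substituting $\theta=1/h$ gives
\[
\Lambda=\max_{\theta\geq1/(2M)}\frac{2f(\theta)}\theta\leq4M\ML(u).
\]
The function $f$ is almost periodic. So for each small $\gamma>0$ there is an $\ell$ such that every segment of length $\ell$ contains a point where $f\geq\ML(u)-\gamma$. Consequently $\Lambda\geq4M(\ML(u)-\gamma)/(1+2M\ell)$. Let $M\to0$, and then $\gamma\to0$. \qed

\section{Segments of Equal Length: Proving Theorem~\ref{thm:equal}}\label{sec:equal}

Write $I=(A,B]=(p-m,p+m]$ and $J=(C,D]=(q-m,q+m]$, and let $k=\lfloor m/M\rfloor$. The number $z=(p+q)/2\geq0$ satisfies $A+D=B+C=2z$. We reflect in a level just below $z$, and then use chains to count the points that the reflection misses. For this we arrange the weights in \emph{nondecreasing} order.

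\paragraph{Reflection step.} Let $s_i=a_1x_1+\dots+a_ix_i$, and let $\tau$ be the least $i\in\{0,\dots,n-1\}$ with $s_i+a_{i+1}>z$. If $\tau$ exists, then $s_\tau=z-\theta$ with $0\leq\theta<a_{\tau+1}$. Define an involution $\iota$ of the cube by negating all coordinates after $\tau$ when $\tau$ exists, and by $\iota(x)=x$ otherwise. Let
\[
E=\{x:\ \tau\text{ exists and }D-2\theta\leq X(x)\leq D\}.
\]
Suppose that $X(x)\in J$ and $x\notin E$. If $\tau$ does not exist, then $C<X(x)\leq z$. This forces $z<B$, so $X(\iota(x))=X(x)\in I$. If $\tau$ exists, then $X(\iota(x))=2z-2\theta-X(x)\in(A,B)$. Hence
\begin{equation}\label{eq:reflect}
\Pr[X\in J]\leq\Pr[X\in I]+\Pr[E].
\end{equation}

\paragraph{Chain step.} Fix $\tau$ and $x_1,\dots,x_\tau$, and partition the cube of the remaining coordinates as in Lemma~\ref{lem:chains}. Consecutive values of $X$ on a chain differ by at least $2a_{\tau+1}>2\theta$ and by at most $2M$. In particular, each chain contains at most one point of $E$.

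If a chain contains $x\in E$, then the value of $X$ at its bottom is at most
\[
2s_\tau-X(x)\leq2z-D=A,
\]
while $X(x)>D-2M\geq A+2(k-1)M$. So the values on this chain meet each of the $k$ disjoint segments $(A+2(j-1)M,\,A+2jM]$, $1\leq j\leq k$, all of which lie in $I$. It follows that $k\Pr[E]\leq\Pr[X\in I]$. Together with~\eqref{eq:reflect}, this proves the inequality.

\paragraph{Sharpness.} Choose $h$ with $2m/(k+1)<h<2M$. Then $kh<2m<(k+1)h$, so we can choose $0\leq p\leq q$ such that $I$ contains exactly $k$ points of $h\Z$ and $J$ contains $k+1$. For $X=\frac h2(x_1+\dots+x_{2n})$, the ratio $\Pr[X\in J]/\Pr[X\in I]$ tends to $(k+1)/k$. \qed

\section{Open Problems}\label{sec:open}

\paragraph{The criterion for large weights.} We have not answered Question~\ref{q:main} for all parameters. The condition~\eqref{eq:W} is always necessary, but we proved it sufficient only under~\eqref{eq:small}, where our constant $c$ is very small, and in the situation of Theorem~\ref{thm:allM}.

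\begin{conjecture}
Every quadruple that satisfies~\eqref{eq:standing} and~\eqref{eq:W} is $M$-valid.
\end{conjecture}

The obstacle is that each class leaves one unfinished block. For short segments, the Gaussian decay of Section~\ref{sec:smallvar} is too weak to compensate for these blocks.

\paragraph{Best factors for unequal lengths.} Suppose that in Theorem~\ref{thm:equal} the outer segment is $\lambda\geq1$ times as long as the inner one. Counting points of $h\Z$ as in Section~\ref{sec:equal} shows that the factor must be at least
\[
\max_{k\geq\lfloor m/M\rfloor}\frac{\lceil(k+1)\lambda\rceil}{k},
\]
where $k$ ranges over integers. Is this always the optimal factor?

\end{document}
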